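# Online Active Model Selection Is Instance-Optimal up to a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close can one algorithm come, on every data distribution, to the fewest labels that identify the best of $k$ pre-trained classifiers on that distribution? Suppose that $n$ labels suffice for an algorithm designed with full knowledge of the distribution, which is only required not to err on other distributions. We give a selective sampler for i.i.d. streams that finds the best model with probability $1-\delta$ from $O(n^2\log(k/\delta))$ labels, with no assumption on the models or the noise. It also matches the competitor's stream length up to a logarithm. We prove that the label bound is optimal up to a constant. If the input distribution is known and the labels follow one of a finite family $\mathcal F$ of laws, the worst-case overhead falls from $n$ to $\min\{n,\log|\mathcal F|\}$, up to logarithms. No comparable guarantee exists for selecting a nearly best model.

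## 1 INTRODUCTION

When several trained classifiers are available and labels are costly, one wants to find the most accurate classifier with few queries. Karimi et al. (2021) posed this problem for streams, where each label must be requested when its example arrives. Their algorithm, Model Picker, queries according to the weighted disagreement among the models. They bound its number of queries and its identification probability, but do not show that these bounds are near the best possible on any distribution.

The best possible cost varies greatly between distributions. If the best model wins on a region where all its rivals fail together, a few labels from that region settle the matter, however many other disagreements remain. The natural benchmark is therefore $\mathrm{OPT}(P)$, the cost on the distribution $P$ of the best reliable algorithm for $P$. That algorithm may have the answer and every label built in, so that it only has to check them.

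**Contributions.** We determine how closely a single algorithm can track this benchmark.

- Given $n>\mathrm{OPT}(P)$, an explicit algorithm identifies the best model with $O(n^2\log(k/\delta))$ labels (Theorem 1). It stores no examples and takes $O(k^2)$ time per round. Not knowing $n$ costs only an iterated logarithm (Corollary 1).
- The bound is tight in $n$, $k$ and $\delta$ simultaneously (Theorem 2).
- The two quality measures of Karimi et al. behave differently. For the accuracy gap, a tailored algorithm can use four labels where every general algorithm needs $\Omega(k)$ (Theorem 3).
- Given the input distribution and a family $\mathcal F$ containing the label law, $\tilde O(n\log|\mathcal F|)$ labels suffice. The error guarantee holds even if $\mathcal F$ is wrong. This bound is tight up to logarithms until it meets the quadratic one (Theorems 4 and 5).

To our knowledge, no bound of the form $F(\mathrm{OPT}(P))\cdot\mathrm{polylog}(k)$ was known for any function $F$.

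## 2 RELATED WORKS

**Active Model Selection.** Our query rule is a normalized form of the rule of Karimi et al. (2021). Okanovic et al. (2025) and Kay et al. (2025) choose queries with a probabilistic model of the labels, which motivates Section 4.3. Kuboyama (2026) studies deterministic certificates for model choice on a finite pool, setting unread labels to their least favorable values. That work exhibits a factor-two gap between the size of a certificate and the cost of finding one. We use the same pessimistic device for randomized certificates.

**Active Learning.** Disagreement-based methods (Balcan et al., 2009) are governed by the disagreement coefficient. Hanneke (2025) obtained the minimax first-order rate. Price and Zhou (2023) compete with the best algorithm for a given class and input distribution, in the worst case over labels. The closest instance-dependent result is that of Katz-Samuels et al. (2021); see Camilleri et al. (2021) for linear models on streams. The complexity $\rho^*$ of Katz-Samuels et al. charges every disagreement the worst-case variance. Section 5 gives an instance with $\mathrm{OPT}\le9$ on which the disagreement coefficient, the worst-case cost and $\rho^*$ are all $\Omega(k)$. On other instances the earlier bounds can be smaller than $\mathrm{OPT}^2$.

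**Online Learning and Bandits.** Castro et al. (2023) study selective sampling for regret. Garivier and Kaufmann (2016) attain instance optimality in best-arm identification as $\delta\to0$, a limit in which the cost of learning the instance disappears. We borrow implicit exploration from Kocák et al. (2014), and the shortlisting of heavy candidates from Emamjomeh-Zadeh et al. (2016). Lemma 3 is a Hellinger change of measure of the kind used by Foster et al. (2021). The sampling argument in Appendix A.6 adapts the stable lotteries of Cheng et al. (2019).

**Query Complexity.** OPT is an analogue of randomized certificate complexity (Aaronson, 2008), which Grossman et al. (2020) use as a benchmark for instance optimality. The classical quadratic bound on queries in terms of certificates (Buhrman and de Wolf, 2002) compares worst cases. It fails input by input already for the OR function, whereas our bound holds on each instance. We use the hybrid-input argument of Ambainis et al. (2018), and Kääriäinen's (2006) simulation of noise by a random labeling.

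## 3 PROBLEM STATEMENT AND BACKGROUND

Let $\mathcal X$ and $\mathcal C$ be finite sets of inputs and classes. No bound depends on their sizes. We are given $k\ge2$ classifiers $p_i:\mathcal X\to\mathcal C$. The stream $(x_t,c_t)$ is i.i.d. from $P=(\mu,f)$, where $\mu$ is the marginal and the *label law* $f$ gives the distribution $f_x$ of $c$ given $x$. A *selector* sees $x_t$ and decides at once whether to query $c_t$. It may randomize, and at any time it may output a model or give up.

A selector is *$\delta$-sound* if, under every distribution, it outputs a model of less than maximal accuracy with probability at most $\delta$. It is *$\delta$-sound for $\mu$* if this holds for every distribution with marginal $\mu$. When $P$ has a unique best model $i^*$, a selector *solves* $P$ if it outputs $i^*$ with probability at least $0.9$. For such $P$ we use two benchmarks.

- $\mathrm{OPT}(P)$ is the infimum of the expected number of queries on $P$, over selectors that are $0.1$-sound for $\mu$ and solve $P$.
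- $P$ is *$(T,n)$-feasible* if some $0.1$-sound selector solves it with at most $T$ examples and $n$ queries in expectation.

Both competitors may depend on $P$. The first may wait for any input in the support, so it includes pool-based algorithms. Soundness forces it to query with probability at least $0.8$, so $\mathrm{OPT}(P)\ge0.8$.

**Notation.** Define
$$a_{ij}(x)=\mathbb I\{p_i(x)\ne p_j(x)\},\qquad g_{ij}(x,c)=\mathbb I\{p_i(x)=c\}-\mathbb I\{p_j(x)=c\}.$$
Thus $\mathbb Eg_{ij}$ is the accuracy advantage of $i$ over $j$. Put $z_{ij}=a_{ij}+g_{ij}\in\{0,1,2\}$, so that $z_{ij}+z_{ji}=2a_{ij}$. Let $d_{ij}=\mathbb Ea_{ij}$ and $d_{\min}=\min_{j\ne i^*}d_{*j}$, where the subscript $*$ stands for $i^*$. We set $0/0=0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 4 ALGORITHM AND ANALYSIS

### 4.1 The Algorithm

The inputs are integers $n,T\ge1$ and $\delta\in(0,0.1]$. Without optimizing constants, set
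$$\bar n=128n,\quad \bar T=576T,\quad \kappa=2^{18}\bar n,\quad S=16000\,\bar T,\quad R=\lceil64\ln(2k/\delta)\rceil .$$
The algorithm first reads $3\bar TR$ examples without querying. For all $i,j$, it lets $\hat d_{ij}$ be the empirical mean of $a_{ij}$ plus $1/\bar T$. It then sets
$$W_{ij}(x)=a_{ij}(x)/\hat d_{ij},\qquad b_{ij}=\bar T\hat d_{ij}/\bar n .$$

**Query Probability.** A *batch* with score $u:\mathcal X\to[0,\infty)$ reads $S$ examples and queries each with probability
$$q(x)=\min\{1,\ \kappa\bar n\,u(x)/\bar T\}.$$
With $Q$ the query indicator, each example yields the estimates
$$Y_{ij}=\psi_{ij}\,z_{ij}\frac Qq-a_{ij},\qquad \psi_{ij}=\frac{\kappa u\hat d_{ij}}{1+\kappa u\hat d_{ij}} .$$
Since $\psi_{ij}\le1$, we have $\mathbb EY_{ij}\le\mathbb Eg_{ij}$. The *width* of a batch of estimates for the pair $i,j$ is
$$\omega=4\hat\sigma/\sqrt S+128(1+b_{ij})/S,$$
where $\hat\sigma^2$ is their unbiased sample variance.

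> **Algorithm 1: Model Certifier**
>
> **Search.** Start with the uniform distribution $w$ on $[k]$, and repeat $R$ times:
>
> 1. Put $u_i=\sum_jw_jW_{ij}$. Run a batch with score $u=\sum_iw_iu_i$.
> 2. For $i\ne j$, let $G_{ij}=Y_{ij}$ on examples with $u_i(x)<u_j(x)$, breaking ties by index, and $G_{ij}=-Y_{ji}$ on the others. Say that $i$ *beats* $j$ if the batch mean of $G_{ij}$ is positive.
> 3. Call $i$ *heavy* if $w_i>1/32$. Call it *strong* if the other models that it fails to beat have total weight at most $1/32$.
> 4. Double the weight of every strong model that is not heavy, and renormalize.
>
> Shortlist the models that were heavy in at least $R/2$ batches.
>
> **Verification.** For each shortlisted $i$, start with the uniform distribution $w$ on $[k]\setminus\{i\}$, and repeat $R$ times:
>
> 1. Run a batch with score $u=\sum_jw_jW_{ij}$.
> 2. *Mark* $j$ if the batch mean of $Y_{ij}$ exceeds its width.
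> 3. Halve the weights of the marked models, and renormalize.
>
> Output $i$ if every $j\ne i$ was marked at least $R/2$ times.
>
> Give up if no model passes, or if the number of queries is about to exceed $5\cdot10^6\kappa\bar nR$.

Where the score is small, $Y_{ij}$ concedes the disagreement to $j$ instead of estimating its outcome. This lets the algorithm ignore most disagreements, as a tailored selector does. During the search, the concession goes to the model that departs more from the others. A model that is right where the others agree therefore gains weight, which raises the score there until it is checked.

### 4.2 Guarantees for Arbitrary Labels

**Theorem 1 (Queries).** *Algorithm 1 is $\delta$-sound. On every stream it reads $O(T\log(k/\delta))$ examples and makes $O(n^2\log(k/\delta))$ queries. It outputs $i^*$ with probability at least $1-\delta$ if either*

*(a) $P$ is $(T,n)$-feasible, or*

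*(b) $\mathrm{OPT}(P)<n$ and $T\ge114\,n^2/d_{\min}$.*

The competitor enters only through the following lemma. The function $\rho$ is essentially its query density, which the algorithm never learns. Omitted proofs are in the appendices.

**Lemma 1 (One Comparison).** *Under (a) or (b), there is $\rho:\mathcal X\to[0,\infty)$ with $\mathbb E\rho=\bar n$ and the following property. Fix $j\neq i^*$ with $\hat d_{*j}\le3d_{*j}$, a score $u$ that is positive wherever $a_{*j}=1$, and a set $B\subseteq\mathcal X$. Let $G=Y_{*j}$ on $B$ and $G=-Y_{j*}$ off $B$. If*
$$\Lambda_j:=\mathbb E\big[\rho\,W_{*j}\,\mathbb I_B/u\big]\le\kappa/4,$$
*then the batch mean of $G$ exceeds its width with probability at least $1-1/512$.*

*Proof of Theorem 1.* Fewer than 32 models are heavy at a time, so at most 64 are shortlisted. There are thus at most $65R$ batches. Together with the cap on queries, this gives both resource bounds.

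*Soundness.* If $\mathbb Eg_{ij}\le0$, then $\mathbb EY_{ij}\le0$, and by Lemma 2 each batch marks $j$ with conditional probability at most $1/512$. By Lemma 5, a wrong model is output with probability at most $64\cdot5^{-R}\le\delta$.

Now assume (a) or (b). We first analyze the run without the cap.

*Distances.* By Bernstein's inequality, except with probability $k^2e^{-R}$, every $\hat d_{ij}$ lies between $\frac12$ and $\frac32$ times $d_{ij}+1/\bar T$. Condition on such distances. Every score then has $\mathbb Eu\le2$. Lemma 4 gives $d_{*j}\ge1/\bar T$, so $\hat d_{*j}\le3d_{*j}$ for $j\ne i^*$.

*One search batch.* Order the models by $\hat d_{*l}$, and let $N$ be the longest initial segment of weight less than $1/128$. Fix $j\notin N$. The models $l$ with $\hat d_{*l}\le\hat d_{*j}$ have weight at least $1/128$. For each of them, $\hat d_{jl}\le2\hat d_{*j}$ and $a_{*j}\le a_{*l}+a_{jl}$, so $W_{*j}\le W_{*l}+2W_{jl}$. Summing with weights $w_l$ gives
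$$W_{*j}/128\le u_*+2u_j .$$
On the set $B_j$ where the search uses $Y_{*j}$, we have $u_*\le u_j$ and hence $W_{*j}\le384u_j$. Since $\sum_jw_ju_j=u$,
$$\sum_{j\notin N,\ j\ne i^*}w_j\Lambda_j\le384\,\bar n .$$
The models in this sum with $\Lambda_j>\kappa/4$ therefore have weight less than $1/128$. Among the remaining ones, the weight that $i^*$ fails to beat has mean at most $1/512$ by Lemma 1. It exceeds $1/64$ with probability at most $1/8$. As $\frac1{128}+\frac1{128}+\frac1{64}=\frac1{32}$, the model $i^*$ is strong with conditional probability at least $7/8$.

*The shortlist.* Let $v$ be the total weight of the models doubled in a batch. Since $G_{ij}=-G_{ji}$, at least one of any two models fails to beat the other. Summing $w_iw_j$ over ordered pairs of doubled models gives $v^2\le v/32+2v/32$, so $v\le3/32$.

If $i^*$ is doubled $D$ times, it follows that $2^D/k\le(1+3/32)^R$, so $D\le R/4$. By the Azuma–Hoeffding inequality, except with probability $e^{-R/32}$, it fails to be strong in at most $R/4$ batches. It is heavy in all other batches, so it is shortlisted.

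*Verification of $i^*$.* Here $B=\mathcal X$ and $\sum_jw_j\Lambda_j\le\bar n$. By Lemma 1, the expected unmarked weight is at most $2^{-16}+1/512$. By Lemma 5, $i^*$ passes except with probability $k\cdot0.78^R$.

*The cap.* Given the earlier rounds, each of the at most $65RS$ examples is queried with probability at most $2\kappa\bar n/\bar T$. The cap exceeds twice the product of these two numbers. By a Chernoff bound it is reached with probability at most $e^{-R}$.

All the failure probabilities sum to less than $\delta$. ∎

**Corollary 1 (No Tuning).** *There is a $\delta$-sound selector, with no input besides $\delta$, that has the following property. If $P$ has a unique best model and no two models agree almost surely, then with probability at least $1-\delta$ it outputs $i^*$ after*
$$O\Big(\mathrm{OPT}(P)^2\,\log\frac{k\log(2+\mathrm{OPT}(P))}{\delta}\Big)$$
*queries.*

*Remark.* Algorithm 1 uses an input only through the $k$ predictions. Theorem 1 therefore also holds against competitors whose inputs are extended by arbitrary advice, such as the verdict of an automatic judge or even the true label, provided they remain sound when the advice is wrong. Untrusted advice can give at most a quadratic saving in labels, up to the factor $\log(k/\delta)$.

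The next result shows that the label bound of Theorem 1 cannot be improved, even with a known marginal and an unlimited stream.

**Theorem 2 (Lower Bound).** *For all $k\ge2$, $n\ge80$ and $\delta\le0.1$, there are $k$ binary classifiers and a marginal $\mu$ with the following property. Every selector that is $\delta$-sound for $\mu$ and solves all $P=(\mu,f)$ with $\mathrm{OPT}(P)<n$ makes $\Omega(n^2\log(k/\delta))$ queries in expectation on one of them.*

Theorem 1 depends on asking for the best model exactly.

**Theorem 3 (Accuracy Gap).** *Let $k\ge5$, and count a model as correct if its accuracy is within $1/k$ of the best. There are $k$ classifiers and $k$ distributions with a common marginal $\mu$, each solved with four queries by a selector that is $0.1$-sound for $\mu$ in this sense. Every selector that solves all $k$ distributions makes at least $k/10$ queries in expectation on one of them.*

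*Proof.* Let $\mu$ be uniform on $[k]$, let $p_i(x)=\mathbb I\{x=i\}$, and let $P_i$ have labels $c=p_i(x)$. Under any label law, the advantage of $j$ over $i$ is $\frac2k(f_j(1)-f_i(1))$. So $i$ is incorrect only if $f_i(1)<1/2$. It suffices to query $x=i$ four times and output $i$ if all four labels are 1.

Under $P_i$, only $i$ is correct. For uniformly random $i$, a selector outputs $i$ within $k/2$ queries with probability at most $1/2+1/k\le0.7$. It must therefore exceed $k/2$ queries with probability at least $0.2$. ∎

### 4.3 Guarantees for Modeled Labels

The competitor in Theorem 2 has memorized a large labeling. We now show that the overhead is governed by the number of bits needed to describe the label law.

**Theorem 4 (Queries).** *Given $\mu$, a finite family $\mathcal F$ of label laws, $n$ and $\delta$, there is a selector that makes*
$$O\big(n\log^2(2n)\,\log(2|\mathcal F|)\,\log(k/\delta)\big)$$
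*queries and is $\delta$-sound for $\mu$, whether or not the label law lies in $\mathcal F$. If the law lies in $\mathcal F$ and $\mathrm{OPT}(P)<n$, it outputs $i^*$ with probability at least $1-\delta$.*

**Theorem 5 (Lower Bound).** *For every even $m\ge2$ and every $1\le s\le m$, there are $s+1$ binary classifiers, a marginal $\mu$, and a family $\mathcal F$ of $m^s$ label laws, each with $\mathrm{OPT}\le10m$. Every selector that is $0.1$-sound for $\mu$ and solves them all makes at least $0.15\,ms$ queries in expectation on one of them.*

For $n$ of order $m$, this bound is of order $n\log|\mathcal F|/\log n$. Together with Theorems 1 and 4, it shows that the worst-case cost is
$$n\cdot\min\{n,\log(2|\mathcal F|)\},$$
up to factors polylogarithmic in $n$, $k$ and $1/\delta$.

## 5 AN EXAMPLE

Take $k+2$ equally likely inputs: three shared points, and one private point for each model $j\ge2$. Model 1 predicts 1 exactly on the shared points and is always right. Model $j$ predicts 1 exactly on its private point.

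A rival can be better than model 1 only if the probabilities of label 0 at the shared points sum to more than 1. Three queries at each shared point detect this with probability at least $1-e^{-3}$. Hence $\mathrm{OPT}\le9$, and Theorem 1 uses $O(\log k)$ labels at constant confidence.

The earlier guarantees are exponentially larger on this instance.

- The disagreement coefficient is $(k+2)/4$.
- We have $\rho^*\ge(k-1)/16$, because every design gives some private point mass at most $1/(k-1)$.
- The worst case over labelings requires $\Omega(k)$ queries, as in Theorem 3.
- The parameter $\lambda$ of Karimi et al. is $4/(k+2)$. Their identification bound $k\,e^{-0.18\lambda\sqrt{T\log k}}$ falls below 1 only after Model Picker has made $\Omega(k\log k)$ queries in expectation.

## 6 CONCLUSIONS

On every i.i.d. stream, the number of labels needed to find the best of $k$ models is at most of order the square of the number needed to check it, times $\log(k/\delta)$. This is tight, and a short description of the label law makes the relation nearly linear. The results are theoretical: the constants are large, and we ran no experiments. The selector of Theorem 4 also needs the marginal and is not claimed to be computationally efficient.

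# Supplementary Materials

## A Proofs and Supplementary Lemmas

Write $h(\alpha,\beta)=1-\sum\sqrt{\alpha\beta}=\frac12\sum(\sqrt\alpha-\sqrt\beta)^2$ for the squared Hellinger distance. It is convex, does not increase under marginalization, and satisfies $h(\alpha,\gamma)\le2h(\alpha,\beta)+2h(\beta,\gamma)$. Total variation distance is at most $\sqrt{2h}$. For label laws, $h(f,f')$ denotes the function $x\mapsto h(f_x,f'_x)$. We ignore inputs outside the support of $\mu$.

### A.1 Widths and Change of Measure

**Lemma 2.** *Consider a batch of i.i.d. estimates with standard deviation $\sigma$ and absolute value at most $2(1+b_{ij})$. With probability at least $1-1/512$, the batch mean is within the width $\omega$ of its expectation, and*
$$\omega\le4\sigma/\sqrt S+224(1+b_{ij})/S .$$

*Proof.* We use Theorems 3 and 10 of Maurer and Pontil (2009). For $S$ i.i.d. variables in an interval of length $\ell$, each of the following holds with probability at least $1-2e^{-t}$:

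- the sample mean deviates from its expectation by at most $\sigma\sqrt{2t/S}+\ell t/(3S)$;
- $|\hat\sigma-\sigma|\le\ell\sqrt{2t/(S-1)}$.

Take $t=8$ and $\ell=4(1+b_{ij})$. Then $4|\hat\sigma-\sigma|/\sqrt S\le17\ell/S$, and both claims follow. ∎

The lemma applies to our estimates. With $s=\kappa\bar nu/\bar T$, we have $q=\min\{1,s\}$ and
$$\psi_{ij}/s\le(1-\psi_{ij})\,b_{ij}. \tag{1}$$
Hence $\psi_{ij}/q\le1+b_{ij}$ and $|Y_{ij}|\le2(1+b_{ij})$.

**Lemma 3.** *Let a selector solve $P=(\mu,f)$, and let $\mu(x)r(x)$ be its expected number of queries at $x$. Let $P'=(\mu',f')$ be a distribution under which $i^*$ is not the unique best model.*

*(i) If the selector is $0.1$-sound for $\mu$ and $\mu'=\mu$, then $\mathbb E_\mu[r\,h(f,f')]\ge1/32$.*

*(ii) Suppose it is $0.1$-sound and reads at most $T$ examples in expectation, and $\mu'$ has the same support as $\mu$. Then $r\le T$ and*
$$T\,h(\mu,\mu')+\mathbb E_\mu[r\,h(f,f')]\ge1/32 .$$

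*Proof.* Wald's identity gives $r\le T$ in (ii). Some $j\ne i^*$ is at least as accurate as $i^*$ under $P'$. Mixing $P'$ with a small amount of the distribution $x\sim\mu$, $c=p_j(x)$ makes $j$ strictly better. By continuity, we may assume that it is strictly better.

Charge $h(\mu,\mu')$ for each example read and $h(f_x,f'_x)$ for each query at $x$. Under $P$, the expected total charge is at most the left side $D$ of the claimed inequality. Truncate the selector so that it gives up after $t$ rounds, or just before its total charge would exceed $0.08$.

Let $\mathcal L$ be the likelihood ratio of $P'$ to $P$ for the truncated run, and let $h_1,h_2,\dots$ be its charges. Each charge is determined before the corresponding observation, so $\sqrt{\mathcal L}/\prod_s(1-h_s)$ has mean one under $P$. The product is at least $0.92$, so $\mathbb E\sqrt{\mathcal L}\ge0.92$. The two laws of the run are therefore within $0.4$ in total variation.

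By Markov's inequality, the truncated run outputs $i^*$ under $P$ with probability at least $0.9-D/0.08-o(1)$ as $t\to\infty$. Under $P'$ this probability is at most $0.1$. Hence $D\ge0.032$. ∎

### A.2 From a Selector to a Certificate

For a fixed rival $j$, write $a,g,z,d$ for $a_{*j},g_{*j},z_{*j},d_{*j}$. Let $\bar z(x)$ and $\sigma^2(x)$ be the conditional mean and variance of $z$ given $x$.

**Lemma 4.** *Suppose that $\mathrm{OPT}(P)<n$ or that $P$ is $(T,n)$-feasible. There is $\rho\ge0$ with $\mathbb E\rho=\bar n$ such that every $j\ne i^*$ has a function $\phi:\mathcal X\to[0,1]$ and a number $M>0$ with*
$$\phi\le M\rho,\qquad \mathbb E[\phi z]=d+M,\qquad \mathbb E[\phi^2\sigma^2/\rho]\le4M^2. \tag{2}$$
*In particular, $M\le d\le2\bar nM$. Under (a) or (b) of Theorem 1, we also have*
$$\mathbb E(\phi z-a)^2\le\bar TM^2,\qquad \bar TM\ge1. \tag{3}$$

In words, $i^*$ still leads by $M$ after conceding a fraction $1-\phi(x)$ of the disagreements at each $x$.

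*Proof.* Take $r$ from Lemma 3, with $\mathbb Er\le n$. For $m>0$ and $\alpha\in[0,1]$, let $\chi(x)$ equal $1$, $\alpha$ or $0$ according as $mr(x)$ is less than, equal to or greater than 1. Consider the label law
$$f'=\chi f^{\rm flip}+(1-\chi)f^{\rm tilt},\qquad f^{\rm tilt}_x(c)=f_x(c)\Big(1-\frac{z(x,c)-\bar z(x)}{4mr(x)}\Big).$$
Here $f_x^{\rm flip}$ is the point mass at $p_j(x)$ if $a(x)=1$, and is $f_x$ otherwise. The tilt is used only where $mr\ge1$, and there $f^{\rm tilt}\ge f/2$.

We have $h(f,f^{\rm flip})\le\Pr(z\ge1\mid x)\le\bar z$. The inequality $\sqrt{1+y}\ge1+y/2-y^2/2$ gives $h(f,f^{\rm tilt})\le\sigma^2/(4m^2r^2)$. By convexity,
$$\mathbb E[r\,h(f,f')]\le K:=\mathbb E\Big[\chi r\bar z+(1-\chi)\frac{\sigma^2}{4m^2r}\Big].$$
The advantage of $i^*$ over $j$ under $P'=(\mu,f')$ is
$$\Delta'=\mathbb E\Big[(1-\chi)\Big(\bar z-\frac{\sigma^2}{4mr}\Big)\Big]-d .$$

Decrease $m$ from $\infty$, pausing at each value $1/r(x)$ to raise $\alpha$ from 0 to 1. Along this path $K$ is continuous and starts from the limit 0. For small $m$ we have $\Delta'=-d<0$, so $K\ge1/32$ by Lemma 3. We may therefore stop at $K=1/128$. There, Lemma 3 gives $\Delta'>0$.

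Put $\phi=\min\{1,mr\}=\chi mr+1-\chi$. The last two displays give
$$M:=\mathbb E[\phi z]-d=\Delta'+mK=\Delta'+m/128 .$$
Since $\sigma^2\le2\bar z$,
$$\mathbb E[\phi^2\sigma^2/r]=\mathbb E[\chi m^2r\sigma^2+(1-\chi)\sigma^2/r]\le4m^2K .$$
Thus (2) holds with $\rho=128r$. It still holds after adding a constant to make $\mathbb E\rho=\bar n$. The bounds $M\le d\le2\bar nM$ follow from $\phi z\le2a$ and $\phi z\le2M\rho$.

Under (b), $\bar T\ge4\bar n^2/d$, so $\bar TM^2\ge d$. This implies (3), because $(\phi z-a)^2\le a$ and $M\le d$.

Under (a), let $v=\mathbb E_{P'}g^2\ge\Delta'$. Where $\chi=1$, we have $(\phi z-a)^2\le a$, and $g^2=a$ under $f'$. Elsewhere $\phi z-a=g$, and the tilt at most halves the conditional mean of $g^2$. Hence $\mathbb E(\phi z-a)^2\le2v$.

Under $P'$, the events $g=\pm1$ have probabilities $(v\pm\Delta')/2$. Rescale both to $v/2$, obtaining $P''=(\mu'',f'')$. If the event $g=-1$ was null, place its mass on a pair $(x,p_j(x))$ with $a(x)=1$. Under $P''$, model $j$ ties with $i^*$, and
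$$H:=h(P',P'')\le\Delta'^2/(2v).$$
Also $h(\mu,\mu'')\le H$, and $\mathbb E_\mu h(f',f'')=h(P',(\mu,f''))\le4H$. Lemma 3(ii) and $r\le T$ now give
$$1/32\le TH+2K+8TH .$$
So $H\ge1/\bar T$, and $2v\le\bar T\Delta'^2$. Since $\Delta'\le\min\{v,M\}$, (3) follows. ∎

### A.3 Proof of Lemma 1

Take $\rho,\phi,M$ from Lemma 4, drop the subscripts, and put $z'=2a-z$. Then
$$\mathbb E[G\mid x,c]=(\phi z-a)+D^+-D^-,$$
where

- on $B$, $D^+=\psi(1-\phi)z$ and $D^-=(1-\psi)\phi z$;
- off $B$, $D^+=(1-\phi)z+(1-\psi)z'$ and $D^-=0$.

Both terms lie in $[0,2]$. Since $1-\psi\le1/(\kappa u\hat d)$ and $\phi z\le2aM\rho$,
$$\mathbb ED^-\le2M\Lambda_j/\kappa\le M/2 .$$
Therefore $\nu:=\mathbb EG\ge M/2+\mathbb ED^+$. With Lemma 4 and $\hat d\le3d$, this gives
$$\mathbb E[D^++D^-]\le\nu,\qquad M\le2\nu,\qquad 1\le2\bar T\nu,\qquad b\le12\bar T\nu .$$

On $B$, using $1/q-1\le1/s$ and (1),
$$\operatorname{Var}(G\mid x,c)=\psi^2z^2(1/q-1)\le2b\,\psi(1-\psi)z\le2b(D^++D^-).$$
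Off $B$, the same chain holds with $z'$ in place of $z$. By (3),
$$\mathbb EG^2\le2\bar TM^2+(4+2b)\,\mathbb E[D^++D^-]\le40\,\bar T\nu^2 .$$
On the event of Lemma 2, the width satisfies
$$\omega\le4\nu\sqrt{40/16000}+224\cdot14\,\nu/16000<\nu/2 .$$
The batch mean is then at least $\nu-\omega>\omega$. ∎

### A.4 Repeated Marking

**Lemma 5.** *Run the verification of a model $i$ in Algorithm 1 with an arbitrary marking rule.*

*(i) If some rival is marked in each of the $R$ repetitions with conditional probability at most $0.01$, then $i$ passes with probability at most $5^{-R}$.*

*(ii) If the conditional expectation of the unmarked weight is always at most $0.1$, then $i$ fails with probability at most $k\cdot0.78^R$.*

*Proof.* For (i), a union bound over sets of repetitions gives $2^R\cdot0.01^{R/2}$.

For (ii), let $m_j$ count the marks of $j$. Each repetition multiplies $\sum_j2^{-m_j}$ by at most $0.55$ in conditional expectation. If $i$ fails, the final sum exceeds $2^{-R/2}$. Apply Markov's inequality and $0.55\sqrt2<0.78$. ∎

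### A.5 Proof of Corollary 1

In stage $t=1,2,\dots$, put $n=2^t$ and $\delta_t=\delta/(4t^2)$. Read unlabeled examples until every pair of models has disagreed, and let $\tau$ be their number. Run Algorithm 1 with $n$, $\delta_t$ and $T=\lceil114n^2\tau/\delta_t\rceil$. Stop at the first output.

A wrong output has probability at most $\sum_t\delta_t\le\delta/2$. A union bound gives $\Pr(\tau<\delta_t/d_{\min})\le\delta_t$. By Theorem 1(b), the first stage with $2^t>\mathrm{OPT}(P)$ fails with probability at most $2\delta_t\le\delta/2$. Summing the query bounds up to that stage proves the claim. ∎

### A.6 Proof of Theorem 4

Let $f^*$ be the true label law, and put $L=\ln(100|\mathcal F|)$. Let $\mathcal F_n$ consist of the laws in $\mathcal F$ that have a unique best model and $\mathrm{OPT}<n$. Give up if it is empty. To *sample from $r$* means to draw $x$ from $r\mu/\mathbb Er$ by rejection and query its label, at the cost of one query.

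**Step 1: finding a candidate.** Each $f\in\mathcal F_n$ has a function $r_f$ as in Lemma 3(i), which we enlarge so that $\mathbb Er_f=n$. Suppose that $f$ and $f'$ have different best models. Consider the law equal to $f$ where $r_f\ge r_{f'}$, and to $f'$ elsewhere. At least one of the two models is not uniquely best under it. Applying Lemma 3 to that one gives
$$\mathbb E[\min\{r_f,r_{f'}\}\,h(f,f')]\ge1/32 ,$$
and hence
$$\mathbb E[r_{f'}h(f,f^*)+r_fh(f',f^*)]\ge1/64. \tag{4}$$

Number the models that are best for some law in $\mathcal F_n$, using at most $\lceil\log_2\min\{k,|\mathcal F|\}\rceil$ bits. We determine each bit separately. A bit splits $\mathcal F_n$ into two sides. Weight each law by the square root of its likelihood on the labels seen for this bit. Let $\pi_0,\pi_1$ be the weights normalized within each side. At each step, sample from
$$r=\mathbb E_{f\sim\pi_0}r_f+\mathbb E_{f'\sim\pi_1}r_{f'} .$$
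After $\lceil256n\ln(2k|\mathcal F|/\delta)\rceil$ steps, or as soon as one side has weight zero, choose the side of larger total weight.

Suppose $f^*\in\mathcal F_n$. Let $Z_0,Z_1$ be the total weights of the sides, divided by the weight of $f^*$. One step multiplies $Z_b$ in conditional expectation by $1-\varepsilon_b$, where
$$\varepsilon_b=\frac1{2n}\,\mathbb E_{f\sim\pi_b}\mathbb E[r\,h(f,f^*)].$$
By (4), $\varepsilon_0+\varepsilon_1\ge1/(128n)$. By Cauchy–Schwarz, $\sqrt{Z_0Z_1}$ therefore contracts in expectation by $1-1/(256n)$. It starts at most $|\mathcal F|$, so it ends below 1 except with probability $\delta/(2k)$. The correct side always has $Z_b\ge1$, so it is then chosen.

Thus the decoded candidate $i$ equals $i^*$ except with probability $\delta/2$. If the bits encode no model, give up. This step costs $O(nL\log(k/\delta))$ queries.

We verify $i$ as in Algorithm 1, replacing each batch by Steps 2–4. Let $w$ be the current distribution on rivals. Let $\mathcal G\subseteq\mathcal F_n$ be the laws whose best model is $i$. For each $f\in\mathcal G$, fix a certificate from Lemma 4, with function $\rho_f$. For a rival $j$, the symbols $a,z,d$ now refer to the pair $i,j$.

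**Step 2: a rough fit.** Put $u=\sum_jw_ja_{ij}/d_{ij}$, so that $\mathbb Eu=1$, and let $\varepsilon=1/(4800\bar n)$. Take $\lceil L/\varepsilon\rceil$ samples from $u$, and let $\hat f$ maximize the likelihood over $\mathcal G$. Define
$$\mathcal G'=\{f\in\mathcal G:\mathbb E[u\,h(f,\hat f)]\le\varepsilon\}.$$
Markov's inequality for the square root of the likelihood ratio shows that a fixed $f$ with $\mathbb E[u\,h(f,f^*)]>\varepsilon$ is at least as likely as $f^*$ with probability at most $e^{-L}$. So if $f^*\in\mathcal G$, then $f^*\in\mathcal G'$ with probability at least $0.99$.

Call $(f,j)$ *close* if $\mathbb E[a\,h(f,\hat f)]\le d/(48\bar n)$. For each $f\in\mathcal G'$, the rivals that are not close have weight at most $0.01$. By Lemma 4, $d/(48\bar n)\le M/24$ for the margin $M$ against $j$ of every law in $\mathcal G$.

**Step 3: a design that suits the unknown law.** Put $J=\lceil400(2+\log_2\bar n)\rceil$. Say that $\rho$ *serves* $(f,j)$ if there are $\phi:\mathcal X\to[0,1]$ and $M>0$ with
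$$\phi\le4M\rho,\qquad \mathbb E[\phi\bar z_f]\ge d+M,\qquad \mathbb E[\phi^2\sigma_f^2/\rho]\le176JM^2. \tag{5}$$

*Claim.* There is a distribution over $J$-tuples from $\mathcal G'$ such that, for every $f\in\mathcal G'$ and an independent $j\sim w$, the sum $\rho_{f_1}+\dots+\rho_{f_J}$ serves $(f,j)$ with probability at least $0.98$.

By the minimax theorem, it suffices to prove this bound for $f=f_0$ when $f_0,\dots,f_J$ are i.i.d. from an arbitrary distribution on $\mathcal G'$. Put $\rho_{-l}=\sum_{l'\ne l}\rho_{f_{l'}}$. Pairs that are not close contribute at most $0.01$. By exchangeability, it remains to show the following for fixed laws and fixed $j$: at most $J/100$ indices $l$ have $(f_l,j)$ close but not served by $\rho_{-l}$.

Let $\phi_l,M_l$ be the certificate of $f_l$ against $j$. Group the close indices by $\lfloor\log_2(d/M_l)\rfloor$. There are at most $2+\log_2\bar n$ groups, so it suffices to show that each contains at most four unserved indices.

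Within one group, define
$$\phi_{-l}=\max_{l'\ne l}\phi_{l'},\qquad e_l=\mathbb E[(\phi_l-\phi_{-l})_+\,\bar z_{\hat f}],$$
with an empty maximum equal to zero. All but at most four indices satisfy $4e_l\le\sum_{l'\ne l}e_{l'}$. Fix such an $l$.

For any two laws, the inequality $f\le2f'+2(\sqrt f-\sqrt{f'})^2$ gives
$$\bar z_f\le2\bar z_{f'}+8a\,h(f,f'),\qquad \sigma_f^2\le2\sigma_{f'}^2+16a\,h(f,f'). \tag{6}$$
At each $x$, at most one index is a strict maximizer of $\phi_{l'}(x)$. Hence
$$(\phi_{-l}-\phi_l)_+\ge\sum_{l'\ne l}(\phi_{l'}-\phi_{-l'})_+ .$$
Applying (6) to the positive and negative parts of $\phi_{-l}-\phi_l$, we obtain
$$\mathbb E[(\phi_{-l}-\phi_l)\bar z_{f_l}]\ge\tfrac12\sum_{l'\ne l}e_{l'}-2e_l-12\,\mathbb E[a\,h(f_l,\hat f)]\ge-M_l/2 .$$
So $\mathbb E[\phi_{-l}\bar z_{f_l}]\ge d+M_l/2$. Margins within a group differ by a factor of less than 2, so $\phi_{-l}\le2M_l\rho_{-l}$.

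Finally, closeness gives $\mathbb E[a\,h(f_l,f_{l'})]\le M_{l'}/6$, and (2) gives $\phi_{l'}^2/\rho_{f_{l'}}\le M_{l'}$. By (2) and (6),
$$\mathbb E\frac{\phi_{-l}^2\sigma_{f_l}^2}{\rho_{-l}}\le\sum_{l'\ne l}\mathbb E\frac{\phi_{l'}^2\sigma_{f_l}^2}{\rho_{f_{l'}}}\le\sum_{l'\ne l}\Big(8+\frac{16}6\Big)M_{l'}^2\le44JM_l^2,$$
where the sums run over the group. Thus (5) holds with $\phi=\phi_{-l}$ and $M=M_l/2$, which proves the claim.

**Step 4: marking.** Draw a tuple from the distribution in the claim, and let $\rho$ be its sum, so that $\mathbb E\rho=J\bar n$. Put
$$\eta=\frac1{1500J},\qquad N=\Big\lceil\frac{4LJ\bar n}\eta\Big\rceil,\qquad t=\frac{\eta N}{J\bar n}\ge4L .$$
Take $N$ fresh samples from $\rho$. For each served pair $(f,j)$ with $f\in\mathcal G'$, fix $\phi,M$ as in (5) before sampling. Compute the product over the samples
$$\Pi=\prod(1+\eta\xi),\qquad \xi=\frac{\phi\,(z-\bar z_f)}{M\rho}\in[-8,8].$$
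Mark $j$ if $\Pi\ge e^{-t/2}$ for some such $f$.

Suppose that $j$ is at least as accurate as $i$ under $f^*$, which may now be arbitrary. Then $\mathbb E[\phi z]\le d$, so under the sampling distribution $\mathbb E\xi\le-1/(J\bar n)$. Hence $\mathbb E\Pi\le e^{-t}$, and $j$ is marked with probability at most $|\mathcal F|e^{-t/2}\le0.01$. Lemma 5(i) gives soundness.

If $f=f^*$, then $\mathbb E\xi=0$ and $\mathbb E\xi^2\le176/\bar n$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$,
$$\mathbb E\,\Pi^{-1}\le\exp(352\eta^2N/\bar n)\le e^{t/4}.$$
A served rival is therefore missed with probability at most $e^{-t/4}\le0.01$. For $f^*\in\mathcal G$, Steps 2–4 leave expected unmarked weight at most $0.04$. By Lemma 5(ii), $i^*$ passes except with probability $\delta/2$.

The $R$ repetitions cost $O(RJ^2\bar nL)$ queries, which is the stated bound. ∎

## B Examples Requiring Many Queries

### B.1 Proof of Theorem 2

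Let $\mu$ be uniform on $\{0,1\}^k\times[D]$, and let $p_i(x)$ be the $i$th bit of $x$. Put $\gamma=20/n\le1/4$. Given $i$, draw a labeling $F:\mathcal X\to\{0,1\}$ by setting $F(x)=p_i(x)$ with probability $\frac12+\gamma$, independently over $x$. The stream has the deterministic labels $c=F(x)$.

Call $F$ *typical* if model $i$ leads every rival by at least $\gamma/2$. The expected lead is $\gamma$, so for $D$ large enough, $F$ is typical with probability at least $1-\delta$.

A typical $F$ has $\mathrm{OPT}<n$. To see this, query the first $\lceil n/2\rceil$ examples and output $i$ if all labels agree with $F$. Any label law under which $i$ is not best disagrees with $F$ with probability at least $\gamma/4$. It passes this test with probability at most $e^{-2.5}<0.1$.

Now let a selector as in the theorem make at most $N$ expected queries on every typical labeling. Make it give up before it exceeds $10N$ queries. Let $\mathbb P_i$ be the law of the resulting run when $F$ is drawn for $i$.

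By Markov's inequality, $\mathbb P_j(\text{output }j)\ge0.9-0.1-\delta\ge0.7$ for every $j$. Under $\mathbb P_1$, a model other than 1 is output with probability at most $2\delta$. So some $j\ne1$ has $\mathbb P_1(\text{output }j)\le2\delta/(k-1)$.

A first query at a point returns a fresh Bernoulli$(\frac12\pm\gamma)$ label and contributes at most $22\gamma^2$ to $\mathrm{KL}(\mathbb P_j\|\mathbb P_1)$. Repeated queries and unlabeled examples contribute nothing. By data processing,
$$220\,N\gamma^2\ge0.7\ln\frac{k-1}{2\delta}-\ln2 .$$
Since $(k-1)/(2\delta)\ge5$, the right side is $\Omega(\log(k/\delta))$. ∎

### B.2 Proof of Theorem 5

Let $\mu$ be uniform on $m-1$ shared points and $s$ further disjoint blocks of $m$ points each. Model 0 always predicts 1. Model $j\in[s]$ predicts 0 on the shared points and on block $j$, and 1 elsewhere.

The family $\mathcal F$ consists of the $m^s$ deterministic labelings that equal 1 exactly on the shared points and on one *special* point in each block. Under each of them, model 0 wins $m$ of its $2m-1$ disagreements with every rival, so it is the unique best model.

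A selector tailored to $f\in\mathcal F$ queries each shared point and each special point five times. It outputs model 0 if all the labels are 1. If rival $j$ is better under some label law, then the probabilities of label 0 at the shared points and at the special point of block $j$ sum to more than $1/2$. The test then passes with probability at most $e^{-2.5}$. Hence $\mathrm{OPT}\le5(m-1+s)\le10m$.

Now take a selector as in the theorem, and draw $f$ uniformly from $\mathcal F$. Relabeling the special point of block $j$ as 0 makes model $j$ better than model 0. The runs on the two labelings coincide until that point is queried, so it is queried with probability at least $0.8$.

Its position in the block is uniform and independent of the run on the relabeled law. It is therefore among the first $m/2$ distinct points queried in the block with probability at most $1/2$. So block $j$ receives more than $m/2$ queries with probability at least $0.3$. Summing over the blocks gives $0.15\,ms$. ∎
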